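# Minimal Reachability with Dedicated Inputs: A Factor of Two on Trees, Almost-Polynomial Quasi-NP-Hardness at Treewidth Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the graph of a linear system affects the problem of actuating the fewest nodes, each with its own input, so that a given state is reachable from the origin. On trees with arbitrary rational weights, we give a polynomial-time 2-approximation. A smaller constant would give the same ratio for vertex cover. At treewidth two, no quasi-polynomial algorithm achieves the ratio $2^{\log^{1-\delta}n}$, for any fixed $\delta\in(0,1)$, unless NP has quasi-polynomial algorithms. This lower bound holds for symmetric systems and for resistor–capacitor networks, even if the target may be missed by any fixed fraction, less than one, of its Euclidean or energy norm, respectively.

## I. Introduction

Two basic questions arise when actuators are placed in a linear network with $n$ nodes:

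- *(Controllability)* How few actuated nodes make every state transfer possible?
- *(Reachability)* How few actuated nodes make one prescribed transfer possible?

The first number can be approximated within $O(\log n)$ in polynomial time [1]. The second problem was introduced in [2]. Jadbabaie, Olshevsky, Pappas and Tzoumas [3] proved that it cannot be approximated within $2^{\Omega(\log^{1-\delta}n)}$ unless NP has randomized quasi-polynomial algorithms. They also proposed looking for properties of the system matrix that make it approximable.

The topology of the network is a natural candidate. The reduction in [3] stacks many copies of a hard variable selection instance [4], and it gives no control over the resulting graph. Physical networks, on the other hand, are often planar or tree-like, and their couplings are often diffusive. This suggests the following problem.

> **Problem.** How simple can a network be while minimal reachability stays as hard as in [3]?

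We answer it in terms of treewidth. As in the hard instances of [3], the input matrix is the identity and the initial state is zero.

> **Contribution 1.** If the graph is a forest, minimal reachability has a polynomial-time 2-approximation. The weights may be asymmetric and of either sign. Any smaller constant ratio on trees would give the same ratio for vertex cover.

> **Contribution 2.** Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$, no quasi-polynomial algorithm achieves the ratio $2^{\log^{1-\delta}n}$ at treewidth two. This holds for symmetric systems and for resistor–capacitor (RC) networks. It remains true when the target $x_1$ may be missed by $(1-\epsilon)\|x_1\|$, in the Euclidean or energy norm, respectively.

We know of no earlier constant-factor guarantee on trees, and of no earlier bound of this strength at bounded treewidth. The recent survey [5] gives the bound of [3] for general systems. For the binary analogue of variable selection, Song [6] has proved NP-hardness within $n^{1-\epsilon}$; that result places no restriction on topology.

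Our proofs use several earlier ideas. Encoding covering constraints in the supports of eigenvectors comes from [1]. The bottom-up charging on trees resembles the multicut algorithm of [7]. We tune frequencies by the RC form of Foster's synthesis [8]. Amplifying a gap by substituting an instance into itself appears in [9], and in series-parallel graphs it was used in [10], [11] for min-max and vector-cost problems. Our bundles of parallel edges play the role of the stacked rows in [3].

Section II states the problem and Section III the results. Section IV gives the algorithm, Section V proves the lower bounds, and Section VI concludes.

## II. Minimal Reachability on a Network

**System.** Let $V=\{1,\dots,n\}$. For $S\subseteq V$, consider
$$\dot x(t)=Ax(t)+\mathbb I(S)u(t),\qquad x(t_0)=0,$$
where $\mathbb I(S)$ is the diagonal zero-one matrix that indicates $S$. The states reachable at any time $t_1>t_0$ form the subspace
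$$\mathcal R(S)=\operatorname{span}\{A^k\mathbf e_i:\ i\in S,\ 0\le k<n\}.$$

**Problem 1 (Minimal Reachability).** Given $A\in\mathbb Q^{n\times n}$ and a target $x_1\in\mathbb Q^n$, call $S$ *feasible* if $x_1\in\mathcal R(S)$. Find a feasible set of minimum size. We write $\mathrm{OPT}$ for this size.

Feasibility is a rank condition, so it can be tested in polynomial time.

**Definition 1 (Graph of a system).** The graph of $A$ has node set $V$. Distinct nodes $i,j$ are adjacent if $A_{ij}\ne0$ or $A_{ji}\neq0$.

The graphs of treewidth at most one are the forests. Those of treewidth at most two are the graphs with no $K_4$ minor, and they are planar. They include every graph obtained from a series-parallel multigraph by subdividing its edges and attaching leaves.

**Definition 2 (RC network).** An RC network has capacitances $c_i>0$, conductances $w_{ij}=w_{ji}\geq0$, and unforced dynamics
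$$c_i\dot x_i=\sum_j w_{ij}(x_j-x_i).$$
Thus $A=-C^{-1}L$, where $C=\operatorname{diag}(c_i)$ and $L$ is the weighted Laplacian. The *energy norm* is the norm of the inner product $\langle x,y\rangle=x^\top Cy$.

These are also the dynamics of consensus among agents with positive weights.

**Definition 3 (Approximation).** An algorithm has *ratio* $\alpha(n)$ and *relative error* $\beta$ if it returns a set $S$ with
$$|S|\le\alpha(n)\,\mathrm{OPT},\qquad \operatorname{dist}(x_1,\mathcal R(S))\le\beta\|x_1\|.$$
When no error is mentioned, $\beta=0$. All algorithms are deterministic.

The empty set already has relative error one. Hence an error of $1-\epsilon$ is a very weak requirement.

## III. Approximability on Trees and Inapproximability at Treewidth Two

**Theorem 1 (Trees).**

(a) *Problem 1 has a polynomial-time algorithm with ratio 2 on all systems whose graph is a forest.*

(b) *Let $\alpha$ be a constant. A polynomial-time algorithm with ratio $\alpha$ on RC networks whose graph is a tree of radius at most two gives a polynomial-time $\alpha$-approximation for minimum vertex cover in arbitrary graphs.*

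Approximating vertex cover within any constant below 2 is NP-hard under the Unique Games Conjecture [12], and the recent preprint [13] proves this without the conjecture. By that result, the constant 2 in Theorem 1 is optimal unless $\mathrm P=\mathrm{NP}$. Nothing else in this note depends on [12] or [13].

**Theorem 2 (Treewidth two).** *There is an absolute constant $c_0>0$ with the following property. Fix $\epsilon,\delta\in(0,1)$. Restrict Problem 1 to graphs of treewidth at most two, and either to RC networks with the energy norm or to symmetric matrices with the Euclidean norm. In both cases, no algorithm with relative error $1-\epsilon$ achieves:*

(a) *a constant ratio in polynomial time, unless $\mathrm P=\mathrm{NP}$;*

(b) *the ratio $2^{\log^{1-\delta}n}$ in quasi-polynomial time, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$;*

(c) *the ratio $n^{c_0/\log\log n}$ in polynomial time, unless the Exponential Time Hypothesis fails.*

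We use the Exponential Time Hypothesis only through its consequence that 3SAT on $\ell$ variables has no $2^{o(\ell)}$-time algorithm.

**Remark 1.** Theorem 2(b) gives the factor of [3] on a much smaller class of systems, by a deterministic reduction. It also tolerates a larger error, since the error allowed in [3] is a vanishing fraction of the norm of the target. In one respect our instances are less simple. Their entries are rationals of bit length polynomial in $n$, whereas the entries in [3] are zeros and ones.

## IV. Proof of Approximability on Trees

### A. Adjoint trajectories

An *adjoint trajectory* is a solution of $\dot z=A^\top z$, that is,
$$\dot z_j=\sum_iA_{ij}z_i\qquad(j\in V).\tag{1}$$
The equation at $j$ involves only $j$ and its neighbors. The *support* of $z$ is $\{i:z_i\not\equiv0\}$. We call $z$ a *witness* if $z(0)^\top x_1\ne0$.

Since $z_i(t)=z(0)^\top e^{tA}\mathbf e_i$, the trajectory vanishes on $S$ exactly when $z(0)\perp\mathcal R(S)$. Therefore $S$ is feasible if and only if it meets the support of every witness.

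We say that $U\subseteq V$ *supports a witness* if it contains the support of one. This happens exactly when $V\setminus U$ is infeasible, so it can be tested in polynomial time. We say that $S$ *clears* $U$ if $U\setminus S$ supports no witness.

Let $\tau(U)$ be the least size of a set that clears $U$. Then $\tau$ is monotone and $\tau(V)=\mathrm{OPT}$. For disjoint subsets $U_1,\dots,U_k$ of $U$,
$$\tau(U_1)+\dots+\tau(U_k)\le\tau(U),\tag{2}$$
because $S\cap U_i$ clears $U_i$ whenever $S$ clears $U$. By enumeration, we can decide in polynomial time whether $\tau(U)\le1$, and if so find a smallest clearing set.

### B. Two properties of forests

Let the graph of $A$ be a forest. Add an auxiliary root $o$, and make one node of each component a child of $o$. The root is not a state. We set $z_o\equiv0$ and $A_{io}=A_{oi}=0$.

Let $T_p$ be the subtree rooted at $p$, and let $T_p^\circ=T_p\setminus\{p\}$.

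**Lemma 1.** *If an adjoint trajectory vanishes at a node $a$ and at the parent of $a$, then its restriction to $T_a^\circ$, extended by zero, is an adjoint trajectory.*

*Proof.* The equations at the nodes of $T_a$ involve only $T_a$ and the parent of $a$. On these nodes the restriction agrees with the original trajectory. The other equations involve no node of $T_a^\circ$. ∎

The next lemma lets us handle nodes of large degree.

**Lemma 2.** *If $U\subseteq T_p^\circ$ supports a witness, then so does $U\cap(T_a\cup T_b)$ for some children $a,b$ of $p$, possibly equal.*

*Proof.* We may work with complex trajectories, because the real or the imaginary part of a complex witness is a witness.

Take a witness supported in $U$, and decompose it along the generalized eigenspaces of $A^\top$. Each spectral projection is a polynomial in $A^\top$, and it acts on trajectories as the same polynomial in $d/dt$. So it does not enlarge supports. One of the components is a witness $z$ supported in $U$. Every coordinate of $z$ is $e^{\lambda t}$ times a polynomial in $t$, for a single $\lambda\in\mathbb C$.

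For each child $a$ of $p$, let $z^a$ be the restriction of $z$ to $T_a$, and put $h_a=A_{ap}z_a$. Since $z_p\equiv0$, the function $z^a$ satisfies (1) at every node except possibly $p$. At $p$, the left side of (1) is zero and the right side is $h_a$.

If all the $h_a$ vanish, each $z^a$ is an adjoint trajectory, and one of them is a witness.

Otherwise, choose $b$ so that the polynomial factor of $h_b$ has the largest degree, say $k$. The functions $(d/dt-\lambda)^jh_b$, for $0\le j\le k$, span all functions $e^{\lambda t}P(t)$ with $\deg P\le k$. Hence, for each $a\ne b$, there is a polynomial $q_a$ with $h_a=q_a(d/dt)h_b$. The function
$$y^a=z^a-q_a(d/dt)\,z^b$$
then satisfies (1) at every node, including $p$. It is supported in $U\cap(T_a\cup T_b)$.

The remainder $z-\sum_{a\ne b}y^a$ is an adjoint trajectory supported in $U\cap T_b$. The remainder and the $y^a$ sum to $z$, so one of them is a witness. ∎

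### C. Clearing one subtree

**Lemma 3.** *Let $U\subseteq T_p^\circ$, and suppose that $\tau(U\cap T_a^\circ)\le1$ for every child $a$ of $p$. In polynomial time one can find a set of at most $2\tau(U)$ nodes that clears $U$. If $\tau(U)\geq2$, one can find such a set with at most $2\tau(U)-2$ nodes.*

*Proof.* Build a set $S$ in two steps.

1. For each child $a$ with $\tau(U\cap T_a^\circ)=1$, add $a$, together with one node of $T_a^\circ$ that clears $U\cap T_a^\circ$.
2. Among the other children, choose a maximal family of disjoint sets $\{a,b\}$, with $a=b$ allowed, such that $U\cap(T_a\cup T_b)$ supports a witness. Add all members of these sets.

Each choice adds at most two nodes and corresponds to a subset of $U$ that supports a witness. These subsets are disjoint, so (2) gives $|S|\le2\tau(U)$.

Suppose that a witness $z$ is supported in $U\setminus S$. For each child $a\in S$, Lemma 1 shows that the restriction of $z$ to $T_a^\circ$ is an adjoint trajectory. This restriction is not a witness, because $S$ clears $U\cap T_a^\circ$. Subtracting all these restrictions from $z$ leaves a witness supported in $U\cap\bigcup_{a\notin S}T_a$, where $a$ ranges over the children of $p$. Lemma 2 now gives a set $\{a,b\}$ that could have been added in step 2. This contradicts maximality, so $S$ clears $U$.

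Now let $\tau(U)\geq2$. For every pair $P\subseteq U$, apply the procedure to $U\setminus P$, which also satisfies the hypothesis, and add $P$ to the result. Each set obtained clears $U$. When $P$ lies in a smallest clearing set, $\tau(U\setminus P)\le\tau(U)-2$. So the smallest set obtained has at most $2+2(\tau(U)-2)=2\tau(U)-2$ nodes. ∎

### D. Proof of Theorem 1(a)

The two nodes saved in Lemma 3 pay for separating the subtree from the rest of the network. Start with $U=V$ and $S=\emptyset$. While some node $p$, possibly $o$, has $\tau(U\cap T_p^\circ)\geq2$, do the following:

1. Choose a deepest such $p$. Let $p'$ be its parent, with $p'=o$ if $p=o$.
2. Use Lemma 3 to clear $W=U\cap T_p^\circ$ with at most $2\tau(W)-2$ nodes. Add these nodes, as well as $p$ and $p'$, to $S$.
3. Replace $U$ by $U'=U\setminus(T_p\cup\{p'\})$.

Lemma 3 applies because $p$ is deepest. Each iteration shrinks $U$, so the running time is polynomial. When the loop ends, $\tau(U)=\tau(U\cap T_o^\circ)\le1$. Add a smallest set that clears $U$, and return $S\setminus\{o\}$.

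Each iteration adds at most $2\tau(W)$ nodes. The sets $W$ and the final set $U$ are disjoint, so (2) gives $|S|\le2\,\mathrm{OPT}$.

To prove feasibility, we show by backward induction that the final $S$ clears every value taken by $U$. It clears the last one by construction. Suppose that it clears the set $U'$ of some iteration, and let $z$ be an adjoint trajectory supported in $U\setminus S$. Then $z$ vanishes at $p$ and $p'$. By Lemma 1, it is the sum of adjoint trajectories supported in $W\setminus S$ and in $U'\setminus S$. (If $p=o$, then $W=U$ and this is immediate.) Neither summand is a witness, so $z$ is not a witness.

Hence $S$ clears $V$, and the returned set is feasible. ∎

## V. Proof of Inapproximability

### A. Reachability space of an RC network

In this section we use the energy inner product, for which $A=-C^{-1}L$ is self-adjoint. Let
$$Z_\lambda=\ker(L-\lambda C),\qquad Z_\lambda(S)=\{z\in Z_\lambda:\ z_i=0\text{ for all }i\in S\}.$$

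The space $\mathcal R(S)$ is the smallest invariant subspace that contains $\mathbf e_i$ for all $i\in S$. Its orthogonal complement is therefore the largest invariant subspace whose vectors vanish on $S$. This is the orthogonal sum of the spaces $Z_\lambda(S)$. Consequently, if $x_1=\sum_{\sigma=1}^Dv_\sigma$ with $v_\sigma\in Z_\sigma$, then
$$\operatorname{dist}^2(x_1,\mathcal R(S))=\sum_{\sigma=1}^D\ \max_{z\in Z_\sigma(S),\ \|z\|\le1}\langle v_\sigma,z\rangle^2.\tag{3}$$

All our capacitances will be squares of rationals. The substitution $\tilde x=C^{1/2}x$ then gives the rational symmetric system matrix $-C^{-1/2}LC^{-1/2}$. It preserves the graph, maps each reachability space to the corresponding one, and turns the energy norm into the Euclidean norm. It therefore suffices to treat RC networks.

### B. Vertex cover problem

Write $\operatorname{vc}(\Gamma)$ for the size of a smallest vertex cover of a graph $\Gamma$. Theorem 2 relies on the following consequence of the theorem of Dinur and Safra, whose gap exceeds $1.36$.

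**Theorem 3 ([14]).** *Given a graph $\Gamma$ and a positive integer $k$, it is NP-hard to distinguish $\operatorname{vc}(\Gamma)\le k$ from $\operatorname{vc}(\Gamma)\geq4k/3$.*

### C. Sketch of the proof

We start from a series-parallel graph and replace each edge by a small star. With suitable weights, the eigenvectors for a chosen eigenvalue correspond to circulations in the graph. Actuating a star has the effect of deleting its edge. We choose the target so that reaching it means cutting all paths between the two terminals.

With a single eigenvalue this is the minimum cut problem, which is easy. However, each star can be tuned to respond to any prescribed subset of $D$ eigenvalues. Each eigenvalue then sees its own subgraph, and one set of actuators must cut all $D$ subgraphs. Additional eigenvalues require only additional leaves, so the treewidth stays at two. We obtain the gap for this simultaneous cut problem by nesting a vertex cover instance inside itself.

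### D. Networks with prescribed eigenspaces

Consider a set of *junctions* and a set $E$ of *links*. Each link has either one junction or two distinct junctions as its ends. We write $u\in e$ if $u$ is an end of $e$. A vector $f\in\mathbb R^E$ is *balanced* if $\sum_{e\ni u}f_e=0$ at every junction $u$.

**Lemma 4.** *Let $E_1,\dots,E_D\subseteq E$, and let $\gamma_e$, for $e\in E$, be squares of positive rationals. In polynomial time one can construct an RC network, with rational conductances and with capacitances that are squares of rationals, such that the following hold.*

1. *Its graph consists of the junctions and one star for each link. The center of each star is also adjacent to the ends of its link.*
2. *For each $\sigma\in\{1,\dots,D\}$, there is a rational linear bijection $z\leftrightarrow f$ between $Z_\sigma$ and the balanced vectors supported in $E_\sigma$. The vector $z$ vanishes at all junctions. It is nonzero at every node of star $e$ if $f_e\ne0$, and zero on star $e$ otherwise.*
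3. *Under this bijection, $\|z\|^2=\sum_e\rho_{e,\sigma}f_e^2/\gamma_e$. The numbers $\rho_{e,\sigma}$ are positive rationals, computable in polynomial time. They depend only on $D$, $\sigma$, the set $\{\sigma':e\in E_{\sigma'}\}$, and the number of ends of $e$.*

*Proof.* **Construction.** Fix a link $e$. Put $\theta_\sigma=\sigma$ if $e\in E_\sigma$, and $\theta_\sigma=\sigma+\frac14$ otherwise. Put $\mu_j=j+\frac12$ for $1\le j<D$, and define
$$Y_e(\lambda)=\frac{\prod_{\sigma=1}^D(\theta_\sigma-\lambda)}{\prod_{j=1}^{D-1}(\mu_j-\lambda)}.$$
Then $Y_e(\sigma)=0$ exactly when $e\in E_\sigma$. Expanding $Y_e(\lambda)/\lambda$ in partial fractions gives
$$Y_e(\lambda)=g_e-\lambda-\sum_{j=1}^{D-1}\frac{b_{e,j}\,\lambda}{\mu_j-\lambda},\tag{4}$$
where
$$g_e=Y_e(0)>0,\qquad b_{e,j}=-\frac{\prod_\sigma(\theta_\sigma-\mu_j)}{\mu_j\prod_{i\ne j}(\mu_i-\mu_j)}.$$
The product in the numerator has $j$ negative factors, and the product in the denominator has $j-1$. Hence $b_{e,j}>0$.

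Every positive rational $a/a'$ is a sum of $O(\log(2aa'))$ squares of rationals. To see this, write it as $aa'/a'^2$ and expand $aa'$ in base four. Write each $b_{e,j}/\mu_j$ as such a sum, and build star $e$ as follows:

- The center has capacitance 1.
- Each term $c$ in the sum for $b_{e,j}/\mu_j$ gives a leaf of capacitance $c$, joined to the center by the conductance $c\mu_j$.
- The center is joined to each of the $\nu_e\in\{1,2\}$ ends of $e$ by the conductance $g_e/\nu_e$.

Multiply all these capacitances and conductances by $\gamma_e$, and put $\kappa_e=\gamma_eg_e/\nu_e$. Give every junction the capacitance $M$, the least power $4^i$, $i\geq0$, that satisfies
$$M>\sum_e\kappa_e+\max_\sigma\sum_{e\notin E_\sigma}\frac{2\kappa_e^2}{\gamma_e|Y_e(\sigma)|}.\tag{5}$$
The number of nodes and all bit lengths are polynomial in the size of the input.

**Eigenvectors.** Consider the system $Lz=\sigma Cz$. Let $z_e$ be the value at the center of star $e$, and let $y_e=\sum_{u\in e}z_u$.

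The equation at a leaf associated with $\mu_j$ says that its value is $\mu_jz_e/(\mu_j-\sigma)$. We substitute these values and use (4). The equations at the centers and at the junctions become
$$\gamma_eY_e(\sigma)z_e=\kappa_ey_e,\tag{6}$$
$$\Big(\sum_{e\ni u}\kappa_e-\sigma M\Big)z_u=\sum_{e\ni u}\kappa_ez_e.\tag{7}$$

By (6), $y_e=0$ for $e\in E_\sigma$. Multiply (7) by $z_u$, sum over the junctions, and use (6) for the other links. This gives
$$\sigma M\sum_uz_u^2=\sum_u\sum_{e\ni u}\kappa_ez_u^2-\sum_{e\notin E_\sigma}\frac{\kappa_e^2y_e^2}{\gamma_eY_e(\sigma)}.$$
Since $y_e^2\le2\sum_uz_u^2$ and $\sigma\geq1$, inequality (5) forces $z_u=0$ at every junction.

Put $f_e=\kappa_ez_e$. With the junction values equal to zero, (6) says exactly that $f$ is supported in $E_\sigma$, and (7) says exactly that $f$ is balanced. The leaf values are nonzero multiples of the center value. This proves item 2.

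Summing the energy over each star gives item 3, with
$$\rho_{e,\sigma}=\frac{\nu_e^2}{g_e^2}\Big(1+\sum_j\frac{b_{e,j}\,\mu_j}{(\mu_j-\sigma)^2}\Big).\qquad∎$$

### E. Proof of Theorem 1(b)

Let $\Gamma$ be a graph whose edges are numbered $1,\dots,D$. Apply Lemma 4 with a single junction, one link for each vertex of $\Gamma$, and all $\gamma_e=1$. Let $E_\sigma$ consist of the two endpoints of edge $\sigma$. The resulting network is a tree of radius at most two.

Each space $Z_\sigma$ is spanned by one rational vector $v_\sigma$. Its support is the union of the two stars that correspond to the endpoints of edge $\sigma$. Take $x_1=\sum_\sigma v_\sigma$.

By (3), a set $S$ is feasible exactly when the vertices whose stars meet $S$ form a vertex cover of $\Gamma$. Thus $\mathrm{OPT}=\operatorname{vc}(\Gamma)$, and every feasible $S$ gives a vertex cover of size at most $|S|$. ∎

### F. A gap for simultaneous cuts

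Let $H$ be a multigraph with terminals $s,s'$. A *scenario* is a subset of its edges. An edge set $F$ *blocks* a scenario if every path from $s$ to $s'$ in that scenario meets $F$.

**Lemma 5.** *Fix $\eta>0$. Given a graph $\Gamma$ with $N$ vertices and at least one edge, and integers $1\le k\le N$ and $d\geq1$, one can construct in time $(Nd)^{O(d)}$:*

- *a bipartite two-terminal series-parallel multigraph $H$, with its terminals on opposite sides;*
- *scenarios $E_1,\dots,E_D$;*
- *positive integers $k^*$ and $K\geq(6/5)^dk^*$.*

*They have the following properties.*

1. *If $\operatorname{vc}(\Gamma)\le k$, some set of at most $k^*$ edges blocks every scenario.*
2. *If $\operatorname{vc}(\Gamma)\geq4k/3$, every set of fewer than $K$ edges blocks at most $\eta D$ scenarios.*

*Proof.* **Construction.** We may assume that $N$ is odd, by adding an isolated vertex. Let $m$ be the number of edges of $\Gamma$, and put $h=6d$. Let $r$ be the least prime with
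$$r\geq\max\{(20mh^2)^2,\ N,\ 1/\eta\}.$$
Set $k^*=(rk)^d$ and $K=\lceil(6rk/5)^d\rceil$.

Let $H_0$ be a single edge, called a *base edge*. For $j\geq1$, build $H_j$ as follows:

- A *cell* is a copy of $H_{j-1}$ in parallel with $K$ new edges, called its *bypass*.
- A *chain* consists of $N$ cells in series, indexed by the vertices of $\Gamma$.
- The graph $H_j$ consists of $r$ chains in parallel, indexed by the field $\mathbb F_r$.

Take $H=H_d$. Since $N$ is odd, induction shows that every $H_j$ is bipartite with its terminals on opposite sides.

Fix a map $\pi$ from $\mathbb F_r$ to the edges of $\Gamma$ under which every edge has at least $r/(2m)$ preimages. There is one scenario for each polynomial $\omega$ over $\mathbb F_r$ of degree less than $2h$, so $D=r^{2h}$.

Scenario $\omega$ contains every base edge. It contains the bypass of cell $v$ in chain $i$ exactly when $v\notin\pi(\omega(i))$. This rule applies at every level and in every copy. The construction takes time $r^{O(d)}=(Nd)^{O(d)}$.

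**Proof of property 1.** Fix a vertex cover of size at most $k$. Let $F_0$ consist of the edge of $H_0$. Form $F_j$ by taking a copy of $F_{j-1}$ in every cell of $H_j$ whose index belongs to the cover. Then $|F_d|\le(rk)^d$.

In scenario $\omega$, some endpoint $v$ of $\pi(\omega(i))$ belongs to the cover. Cell $v$ of chain $i$ has no bypass in this scenario, and its copy of $H_{j-1}$ is blocked by induction. So every chain is blocked.

**Proof of property 2.** Fix $F$ with $|F|<K$. Call one of the copies of $H_j$ in the construction *light* if it contains fewer than $(6rk/5)^j$ edges of $F$. The whole graph $H$ is light. Call a cell light if the copy inside it is light.

Consider a light copy of $H_j$ with $j\geq1$. If the non-light cells of one of its chains form a vertex cover of $\Gamma$, that chain contains at least $(4k/3)(6rk/5)^{j-1}$ edges of $F$. The number of such chains is therefore less than
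$$\frac{6rk/5}{4k/3}=\frac{9r}{10}.$$
Let $I$ be the set of the other chains, so that $|I|>r/10$. For each $i\in I$, choose an edge $a_i$ of $\Gamma$ whose two cells in chain $i$ are both light.

Choose $\omega$ uniformly at random. Let $X_i$ be the indicator of the event $\pi(\omega(i))=a_i$, and let $X=\sum_{i\in I}X_i$. By polynomial interpolation, the $X_i$ are $2h$-wise independent. Moreover,
$$\bar X:=\mathbb EX\geq\frac r{20m}\geq h^2\sqrt r.$$

We use the standard moment argument for limited independence, as in [15]. Expand $\mathbb E(X-\bar X)^{2h}$ in the variables $X_i-\mathbb EX_i$. Group the terms by the partition of the $2h$ positions into blocks with equal indices.

A partition with a singleton block contributes zero. Every other partition has at most $h$ blocks. It contributes at most $\bar X^h$, because $\bar X\geq1$ and $|\mathbb E(X_i-\mathbb EX_i)^a|\le\mathbb EX_i$ for $a\geq2$. There are at most $h^{2h}$ such partitions. Markov's inequality gives
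$$\Pr[X=0]\le\frac{h^{2h}\bar X^h}{\bar X^{2h}}\le r^{-h/2}=r^{-3d}.$$

The construction contains at most $(rN)^d\le r^{2d}$ copies of $H_1,\dots,H_d$ in total. By the union bound, with probability at least $1-r^{-d}\geq1-\eta$, every light copy among them has $X>0$.

Fix such an $\omega$. We show by induction on $j$ that every light copy of $H_j$ has a path between its terminals that lies in scenario $\omega$ and avoids $F$.

A light copy of $H_0$ is an edge outside $F$. For $j\geq1$, take a chain $i\in I$ with $\pi(\omega(i))=a_i$. The two cells indexed by the endpoints of $a_i$ are light, so they can be crossed by induction. Every other cell of this chain has its bypass present. That bypass contains an edge outside $F$, since $|F|<K$.

In particular, $F$ does not block scenario $\omega$ in $H$. ∎

### G. Proof of Theorem 2

Let $\eta=1/\lceil2/\epsilon\rceil$. Take an instance $(\Gamma,k)$ of Theorem 3 with $N$ vertices. We may assume that $\Gamma$ has an edge and that $k\le N$. Apply Lemma 5, with $d$ to be chosen at the end.

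**The network.** Add to $H$ a set $Q$ of $q=K/\eta$ parallel edges between $s$ and $s'$. Apply Lemma 4 with the vertices as junctions, the edges as links, and the sets $E_\sigma\cup Q$. The network is a subdivided series-parallel multigraph with leaves attached, so its treewidth is at most two.

We use $\gamma_e=1$ on the edges of $H$, and a common value $\gamma_e=\gamma$ on $Q$. The number $R_\sigma=\rho_{e,\sigma}/\gamma$ is the same for all $e\in Q$. Choose $\gamma=4^{-i}$, with $i\geq0$ least such that
$$\sum_{e\in E_\sigma}\rho_{e,\sigma}\le\frac{\eta R_\sigma}q\qquad\text{for every }\sigma.\tag{8}$$

**The target.** For $z\in Z_\sigma$ with balanced vector $f$, put $\phi(z)=\sum_{e\in Q}f_e$. By the Cauchy–Schwarz inequality and Lemma 4,
$$\phi(z)^2\le\frac q{R_\sigma}\|z\|^2.$$
By bisection, find a rational $\xi_\sigma$ with
$$1-\eta\le\xi_\sigma^2\,q/R_\sigma\le1.$$
Let $v_\sigma\in Z_\sigma$ be the vector that satisfies $\langle v_\sigma,z\rangle=\xi_\sigma\phi(z)$ for all $z\in Z_\sigma$. It is found by solving a rational linear system, and $\|v_\sigma\|\le1$.

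Set $x_1=\sum_\sigma v_\sigma$. The eigenspaces are orthogonal, so $\|x_1\|^2\le D$. The whole instance is constructed in time $(Nd)^{O(d)}$.

**If $\operatorname{vc}(\Gamma)\le k$, then $\mathrm{OPT}\le k^*$.** Let $F$ be a set of at most $k^*$ edges of $H$ that blocks every scenario. Let $S$ consist of the centers of their stars.

Take $z\in Z_\sigma(S)$. Its balanced vector $f$ is supported in $(E_\sigma\setminus F)\cup Q$. Let $W$ be the set of vertices connected to $s$ by edges of $E_\sigma\setminus F$. Then $s'\notin W$. Let $\chi$ equal $1$ on the side of the bipartition that contains $s$, and $-1$ on the other side. We have
$$0=\sum_{u\in W}\chi(u)\sum_{e\ni u}f_e=\sum_{e\in Q}f_e=\phi(z).$$
Indeed, an edge of $E_\sigma\setminus F$ has both ends or neither end in $W$, and its ends have opposite signs. An edge of $Q$ has only the end $s$ in $W$.

Every term of (3) is therefore zero, and $S$ is feasible.

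**If $\operatorname{vc}(\Gamma)\geq4k/3$, every set of fewer than $K$ nodes has relative error above $1-\epsilon$.** Let $|S|<K$, and let $F$ be the set of edges of $H$ whose stars meet $S$. By Lemma 5, at least $(1-\eta)D$ scenarios are not blocked by $F$. Let $Q'$ be the set of edges of $Q$ whose stars avoid $S$. Then $|Q'|\geq q-K=(1-\eta)q$.

For an unblocked scenario $\sigma$, choose a simple path from $s$ to $s'$ in $E_\sigma\setminus F$. It has odd length. Define $f$ to be $-1,+1,\dots,-1$ along this path, $1/|Q'|$ on each edge of $Q'$, and zero elsewhere.

This vector is balanced. By Lemma 4, the corresponding eigenvector $z$ vanishes at all junctions and on all stars that meet $S$. Thus $z\in Z_\sigma(S)$. Also $\phi(z)=1$, and (8) gives
$$\|z\|^2\le\frac{R_\sigma}{|Q'|}+\frac{\eta R_\sigma}q\le\frac{R_\sigma}{q(1-\eta)^2}.$$
Scenario $\sigma$ therefore contributes at least $\xi_\sigma^2/\|z\|^2\geq(1-\eta)^3$ to (3). Summing over the unblocked scenarios, we obtain
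$$\operatorname{dist}(x_1,\mathcal R(S))\geq(1-\eta)^2\sqrt D>(1-\epsilon)\|x_1\|.$$

**Choice of $d$.** Consider an algorithm with relative error $1-\epsilon$ whose ratio on the constructed instance satisfies $\alpha(n)<(6/5)^d$. It returns fewer than $K$ nodes in the first case, and at least $K$ nodes in the second. So it distinguishes the two cases of Theorem 3.

For large $N$, we have $\log n\le C_0\,d\log(Nd)$, where $C_0$ is an absolute constant. Each part of the theorem now follows from a choice of $d$.

(a) For a constant ratio, take $d$ to be a large constant. The reduction runs in polynomial time.

(b) Take $d=\lceil\log N\rceil^{\lceil1/\delta\rceil}$. The reduction runs in quasi-polynomial time, and so does its composition with a quasi-polynomial algorithm. Since $\log N\le d^\delta$, we have $\log n=O(d^{1+\delta})$. Hence
$$\log^{1-\delta}n=O(d^{1-\delta^2})=o(d),$$
and $2^{\log^{1-\delta}n}<(6/5)^d$ for large $N$.

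(c) Start from a 3SAT formula on $\ell$ variables. Theorem 3 gives a graph with $N=\ell^{O(1)}$ vertices. Take $d=\lceil\sqrt\ell\rceil$. Since $\log n/\log\log n$ is increasing for large $n$,
$$\frac{\log n}{\log\log n}\le\frac{C_0\,d\log(Nd)}{\log d}=O(d),$$
with an absolute implied constant. Thus $n^{c_0/\log\log n}<(6/5)^d$ for a small absolute constant $c_0>0$. A polynomial-time algorithm with this ratio would decide the formula in time $2^{O(\sqrt\ell\log\ell)}=2^{o(\ell)}$. ∎

## VI. Concluding Remarks

For minimal reachability with dedicated inputs, the inapproximability of [3] extends down to treewidth two, even for RC networks and with relative error close to one. It does not extend to treewidth one. There the problem has a 2-approximation, and improving that constant is at least as hard as improving it for vertex cover.

Our hard instances use nodes of large degree and exactly tuned weights. The proof therefore says nothing about consensus networks in which all capacitances and conductances equal one.

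We end with an open problem. Each level of the recursion in Lemma 5 multiplies the gap by a constant and the size by a polynomial, so this construction cannot give a factor $n^c$ with $c>0$ fixed. Is such a factor NP-hard to achieve at treewidth two?

## References

[1] A. Olshevsky, "Minimal controllability problems," *IEEE Trans. Control of Network Systems*, vol. 1, no. 3, 2014.

[2] V. Tzoumas, A. Jadbabaie, and G. J. Pappas, "Minimal reachability problems," *IEEE Conf. Decision and Control*, 2015. arXiv:1503.07021.

[3] A. Jadbabaie, A. Olshevsky, G. J. Pappas, and V. Tzoumas, "Minimal reachability is hard to approximate," *IEEE Trans. Automatic Control*, vol. 64, no. 2, 2019. arXiv:1710.10244.

[4] D. Foster, H. Karloff, and J. Thaler, "Variable selection is hard," *Conf. Learning Theory*, 2015.

[5] L. Ballotta, G. Joseph, W. Abbas, S. M. Fosson, C. R. Murthy, M. Nagahara, A. Olshevsky, K. Poe, and R. Vidal, "Sparsity in control problems: Recent trends and open challenges," arXiv:2610.09787, 2026.

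[6] Z. Song, "Hardness of Euclidean closest vector within $n^{1/2-\epsilon}$ and binary nearest codeword within $n^{1-\epsilon}$," Cryptology ePrint Archive, Paper 2026/1655.

[7] N. Garg, V. V. Vazirani, and M. Yannakakis, "Primal-dual approximation algorithms for integral flow and multicut in trees," *Algorithmica*, vol. 18, 1997.

[8] R. M. Foster, "A reactance theorem," *Bell System Technical Journal*, vol. 3, 1924.

[9] S. Arora, L. Babai, J. Stern, and Z. Sweedyk, "The hardness of approximate optima in lattices, codes, and systems of linear equations," *J. Computer and System Sciences*, vol. 54, no. 2, 1997.

[10] A. Kasperski and P. Zieliński, "On the approximability of minmax (regret) network optimization problems," *Information Processing Letters*, vol. 109, 2009. arXiv:0804.0396.

[11] C. Carlson, Y. Makarychev, and R. Mosenzon, "Hardness of approximation for shortest path with vector costs," arXiv:2510.21058, 2025.

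[12] S. Khot and O. Regev, "Vertex cover might be hard to approximate to within $2-\varepsilon$," *J. Computer and System Sciences*, vol. 74, no. 3, 2008.

[13] OpenAI, "The factor-two hardness threshold for vertex cover," preprint, github.com/openai/math, September 2026.

[14] I. Dinur and S. Safra, "On the hardness of approximating minimum vertex cover," *Annals of Mathematics*, vol. 162, no. 1, 2005.

[15] M. Bellare and J. Rompel, "Randomness-efficient oblivious sampling," *IEEE Symp. Foundations of Computer Science*, 1994.
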